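# HIDDEN CONVEXITY AND GLOBAL OPTIMALITY CONDITIONS FOR A CLASS OF BILINEAR PARABOLIC SYSTEMS WITHOUT AN UPPER CONTROL BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic tracking problems for reaction–diffusion systems in which a distributed control multiplies one component of the state. The data are bounded, the running tracking weight $b$ and the control weight $r$ are positive, and no upper bound is prescribed for the control. In space dimension $n\ge3$, we prove that this nonconvex problem has no duality gap whenever the controlled component of the initial state changes sign. In that case an $L^2$-local minimizer, if one exists, is the unique global minimizer. It is characterized by the first-order condition together with the pointwise bound $\sqrt{br}$ on the corresponding component of the adjoint state. The same conclusions hold for the unconstrained heat equation with nonnegative data, nonzero initial state and no terminal cost. For cooperative systems with nonnegative states and a nontrivial controlled component, we characterize local quadratic growth by positivity of the Hessian together with a one-sided adjoint bound. The proofs show that concentrating controls imitate an additive source at the price $\sqrt{br}$ per unit mass. In dimensions one and two, we exhibit non-global local minimizers and a positive duality gap.

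**Keywords.** Bilinear control; Convex relaxation; Global optimality; Strong duality; Two-norm discrepancy.

**2020 Mathematics Subject Classification.** 49K20, 49J45, 49N15, 35Q93.

## 1. Introduction

In many diffusion models the quantity that can be adjusted is a growth or reaction rate, so the control multiplies the state and the resulting optimization problem is nonconvex. The usual remedy is a second-order analysis. Building on [3], El Mezegueldy [7] treated abstract bilinear systems with a bounded admissible set. Under a regularity assumption, he showed that a stationary control with positive Hessian on the critical cone is a strict local minimizer in $L^2$, and he applied this to two interacting populations in dimensions two and three. Such a result does not decide whether the control is globally optimal, what the optimal value is, or what happens when the control bound is lifted. This paper addresses these three questions.

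Let $\Omega\subset\mathbb R^n$ be a bounded connected Lipschitz domain, let $Q=(0,T)\times\Omega$, and let $e_N$ be the last unit vector of $\mathbb R^N$. The state $y^u=(y_1,\dots,y_N)$ solves

$$\dot y-\Delta y=Ry+u\,y_Ne_N+f\ \text{ in }Q,\qquad \partial_\nu y=0,\qquad y(0)=y_0, \tag{1.1}$$

where $R\in\mathbb R^{N\times N}$. The cost is $J(u)=\mathcal J(y^u,u)$, with

$$\mathcal J(y,u)=\frac a2\int_\Omega|y(T)-y_T|^2+\frac b2\int_Q|y-y_d|^2+\frac r2\int_Qu^2 . \tag{1.2}$$

Throughout, $y_0,y_T\in L^\infty(\Omega)^N$, $f,y_d\in L^\infty(Q)^N$, $a\ge0$ and $b,r>0$. We put

$$\kappa:=\sqrt{br}.$$

For $m\in[-\infty,\infty)$, we consider the problem

$$\inf_{u\in U_{\rm ad}}J(u),\qquad U_{\rm ad}=\{u\in L^\infty(Q): u\ge m\}. \tag{P}$$

Local optimality always refers to an $L^2(Q)$-ball in $U_{\rm ad}$. We distinguish three situations.

- **(H1)** The function $y_{0,N}$ takes both signs on sets of positive measure.
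- **(H2)** $R_{ij}\ge0$ for $i\ne j$, $y_0\ge0$, $f\ge0$, and $y_{0,N}\not\equiv0$.
- **(H3)** (H2) holds, $N=1$, $a=0$, $m=-\infty$, and $by_d\ge\kappa R$.

Our main results concern $n\ge3$. Under (H1) or (H3), we prove that, for $\bar u\in U_{\rm ad}$ with adjoint state $\phi$,

$$\bar u\text{ is locally optimal}\iff \bar u\text{ is stationary and }|\phi_N|\le\kappa\iff\bar u\text{ is the unique global minimizer}$$

(Theorem 6.1). No smallness of the data or of the horizon is assumed, and the Hessian plays no role. Whether or not a minimizer exists, the value of (P) equals the maximum of its Lagrange dual, which is a concave program (Theorem 5.1). This maximum is therefore also the limit of the box-constrained optimal values as the box grows. Under (H2), local quadratic growth at a stationary control is equivalent to positivity of the Hessian on the critical cone together with $\operatorname{ess\,inf}\phi_N>-\kappa$ (Theorem 6.2). The adjoint bound cannot be omitted, and Theorems 5.1 and 6.1 fail for $n\le2$ (Proposition 7.2).

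The mechanism is concentration. For $n\ge3$, a control of small $L^2$ norm can produce a tall spike in the state. Since $\frac b2y_N^2+\frac r2u^2\ge\kappa|uy_N|$, such a spike costs at least $\kappa$ per unit of mass created. Equality requires $u$ to be proportional to $y_N$, which leads to the equation $\dot w-\Delta w=w^2$. We use the self-similar solution of Haraux and Weissler [11] to show that the price $\kappa$ is asymptotically attained. The controller thus has access to an additive source $g$ at the cost $\kappa\|g\|_{L^1}$, and this is exactly the penalty that makes the integrand convex.

The closest earlier result on global optimality is due to Ahmad Ali, Deckelnick and Hinze [1]. For semilinear elliptic equations, they showed that a stationary control is globally optimal if a norm of its adjoint state lies below an explicit threshold. Our Proposition 2.1 follows their idea. The new point is that the threshold is *necessary*, even for local optimality. Uniqueness results for bilinear problems usually restrict the horizon, the data or the weights; see [8] and the references there. Nonlinear tracking problems can have several minimizers [16]. Lower bounds for problems with a bilinear potential have been obtained from Lagrange duality [2] and from McCormick relaxations [14, 17]. We are not aware of an earlier proof that the Lagrange bound is exact for (1.1)–(1.2).

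Bilinear problems without boundedness constraints are considered in [9]. For additive controls, Casas and Wachsmuth [4] showed that bounded optimal controls exist without box constraints, with no upper restriction on the dimension. Proposition 7.2 shows that this fails for bilinear controls when $n\ge3$. A link between multiplicative and nonnegative additive controls is known in controllability theory [10]; here we determine its exact cost. Our lattice construction is inspired by the "strange term" of Cioranescu and Murat [5].

Section 2 collects properties of the state equation. Section 3 constructs the optimal spike, and Section 4 uses it to realize additive sources. Duality is treated in Section 5 and optimality conditions in Section 6. Section 7 contains applications and counterexamples, and Section 8 concludes.

## 2. The State Equation and the Cost Functional

In this section, $n\ge1$ is arbitrary. Let $Y=L^2(\Omega)^N$, with scalar product $\langle\cdot,\cdot\rangle$, let $V=H^1(\Omega)^N$, and let $W(0,T)=L^2(0,T;V)\cap H^1(0,T;V^*)$. We write $\|\cdot\|_q$ for the norm of $L^q(Q)$. All equations on $Q$ carry homogeneous Neumann conditions.

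We denote by $\Gamma$ the heat kernel of $\mathbb R^n$, extended by zero for $t\le0$, and by $\Gamma*G$ the space–time convolution. For $X=(t,x)$ and $\Xi=(s,\xi)$, put $d(X,\Xi)=|t-s|^{1/2}+|x-\xi|$. Then $\Gamma(X-\Xi)\le Cd(X,\Xi)^{-n}$.

For $u\in L^\infty(Q)$, set $R_u=R+u\,e_N\otimes e_N$. For $g\in L^2(Q)$, let $y^{u,g}\in W(0,T)$ solve

$$\dot y-\Delta y=R_uy+ge_N+f,\qquad y(0)=y_0 .$$

Thus $y^{u,g}=y^u+S_ug$, where $S_u:L^2(Q)\to W(0,T)$ is linear and bounded, and hence compact into $L^2(Q)^N$. If $g$ is bounded, then $y^{u,g}$ is bounded, and it is continuous on $(0,T]\times\Omega$. If in addition (H2) holds and $g\ge0$, the maximum principle gives $y^{u,g}\ge0$ and $y^{u,g}_N>0$ there.

**Lemma 2.1.** *Let $u\in L^\infty(Q)$. There is a matrix kernel $\mathcal K$, vanishing for $s\ge t$, such that $S_ug(X)=\int_Q\mathcal K(X,\Xi)e_N\,g(\Xi)\,\mathrm d\Xi$. It has the following properties.*

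*(i) If $1\le q<1+2/n$, then $\|S_ug\|_q+\|S_ug(T)\|_{L^1(\Omega)}\le C\|g\|_1$.*

*(ii) For every compact $\Omega'\subset\Omega$ and $\theta>0$ there is $C_\theta$ such that, for $X\in(0,T]\times\Omega$ and $\Xi\in(0,T)\times\Omega'$,*

$$|\mathcal K(X,\Xi)e_N-\Gamma(X-\Xi)e_N|\le\theta\,\Gamma(X-\Xi)+C_\theta. \tag{2.1}$$

*In particular, $|\mathcal K(X,\Xi)e_N|\le Cd(X,\Xi)^{-n}$ for such points.*

*(iii) For every compact $Q'\subset Q$ and $\varrho>0$, the functions $\mathcal K(X,\cdot)$ have a modulus of continuity on $Q'\cap\{d(X,\cdot)\ge\varrho\}$ that is independent of $X$.*

*Proof.* The Neumann heat kernel $p(t,x,\xi)$ is symmetric and positive, has integral one, and satisfies $p\le Ct^{-n/2}$ for $t\le T$; see [6]. Iterating Duhamel's formula yields $\mathcal K$, together with the bound

$$|\mathcal K(X,\Xi)-p(t-s,x,\xi)I|\le\big(e^{c(t-s)}-1\big)p(t-s,x,\xi),\qquad c=\|R_u\|_\infty. \tag{2.2}$$

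Since $\int_\Omega p(t,x,\xi)^q\,\mathrm dx\le Ct^{-n(q-1)/2}$, assertion (i) follows.

Let $\zeta\in C_c^\infty(\Omega)$ equal one near $\Omega'$. For $\xi\in\Omega'$, the function $p(t,x,\xi)-\zeta(x)\Gamma(t,x-\xi)$ solves a Neumann problem with zero initial value and a uniformly bounded source. Hence $|p-\Gamma|\le C$. Together with (2.2), this gives (2.1) when $e^{c(t-s)}-1\le\theta$. For the remaining values of $t-s$, both kernels are bounded.

Finally, $\int_Q\mathcal K(X,\cdot)(\partial_s-\Delta-R_u)\varphi=\varphi(X)$ for all $\varphi\in C_c^\infty(Q)^N$. Therefore $(\partial_s+\Delta_\xi)\mathcal K=-\mathcal KR_u$ in $Q\setminus\{X\}$. By (2.2), $\mathcal K$ is locally bounded away from $X$, uniformly in $X$. Interior Hölder estimates for the heat equation [13] now give (iii). □

For $\bar u\in L^\infty(Q)$ with state $\bar y$, the adjoint state $\phi\in W(0,T)\cap L^\infty(Q)^N$ solves

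$$-\dot\phi-\Delta\phi=R_{\bar u}^\top\phi+b(\bar y-y_d),\qquad\phi(T)=a(\bar y(T)-y_T). \tag{2.3}$$

With $z_v=S_{\bar u}(v\bar y_N)$, the derivatives of $J$ on $L^\infty(Q)$ are, as in [7, Corollary 4.1],

$$J'(\bar u)v=\int_Q(r\bar u+\phi_N\bar y_N)v,\qquad J''(\bar u)(v,v)=a\|z_v(T)\|_Y^2+\int_Q\big(b|z_v|^2+2\phi_Nvz_{v,N}+rv^2\big).$$

Both extend continuously to $v\in L^2(Q)$. We call $\bar u\in U_{\rm ad}$ *stationary* if $J'(\bar u)(u-\bar u)\ge0$ for all $u\in U_{\rm ad}$, that is, if $\bar u=\max\{m,-\phi_N\bar y_N/r\}$. Every local minimizer is stationary.

**Lemma 2.2.** *Let $u=\bar u+v\in L^\infty(Q)$, $g\in L^2(Q)$ and $z=y^{u,g}-\bar y$. Then*

$$\mathcal J(y^{u,g},u)-J(\bar u)=J'(\bar u)v+\int_Q\phi_Ng+\frac a2\|z(T)\|_Y^2+\int_Q\Big(\frac b2|z|^2+\phi_Nvz_N+\frac r2v^2\Big). \tag{2.4}$$

*Proof.* We have $z=S_{\bar u}(v\bar y_N+vz_N+g)$. Testing (2.3) with $z$ gives

$$a\langle\bar y(T)-y_T,z(T)\rangle+b\int_Q(\bar y-y_d)\cdot z=\int_Q\phi_N(v\bar y_N+vz_N+g).$$

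It remains to expand the squares in (1.2). □

This identity gives the elementary half of our characterization.

**Proposition 2.1.** *If $\bar u$ is stationary and $|\phi_N|\le\kappa$ a.e., then $\bar u$ is the unique global minimizer of* (P).

*Proof.* For $u\in U_{\rm ad}$, identity (2.4) with $g=0$ gives

$$J(u)-J(\bar u)\ge\frac12\int_Q\big(\sqrt b\,|z_N|-\sqrt r\,|v|\big)^2.$$

If $J(u)=J(\bar u)$, then $|v|=\sqrt{b/r}\,|z_N|$ a.e. Since $z=S_{\bar u}(vy^u_N)$ and $y^u$ is bounded, Grönwall's inequality yields $z=0$. Hence $v=0$. □

## 3. An Optimal Concentration Profile

In this section, we construct a source $G$ whose heat potential $Z=\Gamma*G$ almost gives equality in $\int G\le\frac12\int Z^2+\frac12\int(G/Z)^2$. The quotient $G/Z$ is set to zero where $G=0$, and integrals without a domain extend over space–time.

**Lemma 3.1.** *There is $c_0=c_0(n)>0$ with the following property. Let $G\ge0$ and $\lambda,\rho>0$. Suppose that, for each $s\in[t-\rho^2/2,t-\rho^2/4]$, one has $G(s,\cdot)\ge\lambda$ on a ball of radius $\rho/2$ contained in $B(x,3\rho)$. Then $\Gamma*G(t,x)\ge c_0\lambda\rho^2$.*

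*Proof.* On the region in question, $\Gamma(t-s,x-\xi)\ge c\rho^{-n}$, and this region has measure $c'\rho^{n+2}$. □

We use the following known result. There is a positive smooth radial function $F$ on $\mathbb R^3$ such that

$$\Delta F+\tfrac12x\cdot\nabla F+F+F^2=0,\qquad F(x)\le Ce^{-|x|^2/8}. \tag{3.1}$$

Existence of a positive rapidly decaying solution is the case $n=3$, $p=2$ of [11], which covers powers $1+2/n<p<(n+2)/(n-2)$. Its Gaussian decay is proved in [15].

**Proposition 3.1.** *Let $n\ge3$ and $\eta>0$. There is a nonzero bounded function $G_*\ge0$, compactly supported in $[0,\infty)\times\mathbb R^n$, such that $Z_*=\Gamma*G_*$ satisfies*

$$\int Z_*^2\le(1+\eta)\int G_*,\qquad\int\Big(\frac{G_*}{Z_*}\Big)^2\le(1+\eta)\int G_*. \tag{3.2}$$

*Proof.* In Steps 1–3 we take $n=3$.

**Step 1. Solutions that create a large but finite mass.** The decay of solutions below a self-similar one is classical (see [12]); we give a direct argument. By (3.1), the function $\Phi(t,x)=(1+t)^{-1}F(x/\sqrt{1+t})$ solves $\dot\Phi-\Delta\Phi=\Phi^2$ for $t>0$, and

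$$\int_0^\infty\!\!\int_{\mathbb R^3}\Phi^2=\|F\|^2_{L^2(\mathbb R^3)}\int_0^\infty(1+t)^{-1/2}\,\mathrm dt=\infty .$$

Let $0<\theta<1$ and $A_l=(0,l)\times B(0,l)$. Monotone iteration starting from zero gives a solution of

$$w_{\theta,l}=\theta e^{t\Delta}F+\Gamma*(1_{A_l}w_{\theta,l}^2),\qquad t>0. \tag{3.3}$$

It satisfies $0<w_{\theta,l}\le\theta\Phi$ and increases with $\theta$ and $l$. The limit $w_\theta$ as $l\to\infty$ is the bounded solution of $\dot w-\Delta w=w^2$ with initial value $\theta F$. By uniqueness of bounded solutions, $w_\theta\uparrow\Phi$ as $\theta\uparrow1$. Hence

$$I_\theta:=\int_0^\infty\!\!\int_{\mathbb R^3}w_\theta^2\longrightarrow\infty\qquad\text{as }\theta\uparrow1.$$

We claim that each $I_\theta$ is finite. The function $\Psi=\Phi^\theta(e^{t\Delta}F)^{1-\theta}$ satisfies $\Psi(0)=F$ and

$$\dot\Psi-\Delta\Psi=\theta\Phi\Psi+\theta(1-\theta)\big|\nabla\log\Phi-\nabla\log e^{t\Delta}F\big|^2\Psi\ge w_\theta\Psi .$$

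By comparison, $w_\theta\le\Psi\le C(1+t)^{-(3-\theta)/2}$, and this bound is integrable in time. Grönwall's inequality, applied to

$$\int_{\mathbb R^3}w_\theta(t)=\theta\int_{\mathbb R^3}F+\int_0^t\!\!\int_{\mathbb R^3}w_\theta^2,$$

shows that the left-hand side stays bounded. This proves the claim.

**Step 2. A seed of finite cost.** Let $G_0$ be the indicator function of $\{|x|^2<t+4<1\}$, and let $Z_0=\Gamma*G_0$. Lemma 3.1 with $\rho^2=t+4$ gives $Z_0\ge c_0(t+4)$ on this set. Therefore

$$C_0:=\int(G_0/Z_0)^2\le C\int_0^1s^{-2}s^{3/2}\,\mathrm ds<\infty.$$

Moreover, $Z_0\in L^2(\mathbb R^{1+3})$, because $\|Z_0(t)\|^2_{L^2(\mathbb R^3)}=O(t^{-3/2})$. Finally, $Z_0(0,x)\ge ce^{-(|x|+1)^2/12}$. By (3.1), we can fix $\lambda>0$ with $\lambda Z_0(0,\cdot)\ge F$.

**Step 3. The profile in dimension three.** Put $G=\lambda G_0+1_{A_l}w_{\theta,l}^2$ and $Z=\Gamma*G$. For $t<0$ we have $Z=\lambda Z_0$. For $t>0$, (3.3) gives $w_{\theta,l}\le Z\le\lambda Z_0+w_\theta$. Consequently,

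$$\int Z^2\le\big(\lambda\|Z_0\|_{L^2}+I_\theta^{1/2}\big)^2,\qquad\int(G/Z)^2\le C_0+I_\theta,\qquad\int G\ge\int_{A_l}w_{\theta,l}^2 .$$

The last integral tends to $I_\theta$ as $l\to\infty$. Choosing first $\theta$ close to one and then $l$ large, we obtain (3.2), with strict inequalities. A translation in time places the support in $[0,t_*]\times\mathbb R^3$ for some $t_*$.

**Step 4. Higher dimensions.** For $n>3$, write $x=(x',x'')\in\mathbb R^3\times\mathbb R^{n-3}$. Let $P_L=(-L,L)^{n-3}$, $G_L=G(t,x')1_{P_L}(x'')$ and $Z_L=\Gamma*G_L$. The heat kernel factorizes, so Minkowski's inequality gives $\int Z_L^2\le|P_L|\int Z^2$. For $t\le t_*$, we also have

$$Z_L(t,x)\ge Z(t,x')\,\chi_L(x''),\qquad\chi_L=\inf_{0<s\le t_*}e^{s\Delta}1_{P_L}.$$

For $L\ge1$, the function $\chi_L$ has a positive lower bound on $P_L$ that is independent of $L$. Also, $\chi_L(L\xi)\to1$ for every $\xi\in P_1$. Dominated convergence gives

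$$\limsup_{L\to\infty}|P_L|^{-1}\int(G_L/Z_L)^2\le\int(G/Z)^2 .$$

Since $\int G_L=|P_L|\int G$, we may take $G_*=G_L$ with $L$ large. □

## 4. Realization of Additive Sources

In this section, $n\ge3$ and $u\in L^\infty(Q)$ is fixed. We call $g\in L^2(Q)$ *realizable at $u$* if there are nonnegative $v_k\in L^\infty(Q)$ such that $z_k=y^{u+v_k}-y^{u,g}$ satisfies

$$\|v_k\|_1+\|z_k\|_1+\|z_k(T)\|_Y\to0,\qquad\limsup_k r\|v_k\|_2^2\le\kappa\|g\|_1,\qquad\limsup_k b\|z_k\|_2^2\le\kappa\|g\|_1. \tag{4.1}$$

In that case $v_k$ and $z_k$ tend to zero weakly in $L^2$, and therefore

$$\limsup_k J(u+v_k)\le\widehat J(u,g):=\mathcal J(y^{u,g},u)+\kappa\|g\|_1. \tag{4.2}$$

We say that $g_l$ *approximates* $g$ if

$$\|S_u(g_l-g)\|_2+\|S_u(g_l-g)(T)\|_Y\to0\qquad\text{and}\qquad\limsup_l\|g_l\|_1\le\|g\|_1 .$$

This holds, in particular, if $g_l\to g$ in $L^2(Q)$. By a diagonal argument, a source approximated by realizable sources is realizable.

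**Theorem 4.1.** *Under* (H1), *every $g\in L^2(Q)$ is realizable at $u$. Under* (H2), *every nonnegative $g\in L^2(Q)$ is realizable at $u$.*

The proof occupies the rest of this section.

### 4.1. Concentration on a lattice.

Let $g$ be bounded, with compact support in $Q$. For $h>0$, consider the cells

$$Q_j=(t_j,x_j)+[-h^2/2,h^2/2)\times[-h/2,h/2)^n,\qquad(t_j,x_j)\in h^2\mathbb Z\times h\mathbb Z^n .$$

Put $\mu_j=\int_{Q_j}g$, so that $|\mu_j|\le Ch^{n+2}$. We retain only the indices with $\mu_j\ne0$, and set $s_j=\operatorname{sign}\mu_j$. For small $h$, the retained cells lie in a fixed compact subset of $Q$. Define

$$E_j=[t_j,t_j+h^2/4]\times\overline B(x_j,h/4),\qquad E_j'=[t_j,t_j+h^2/8]\times\overline B(x_j,h/8).$$

An *$h$-concentration* of $g$ is a sum $G=\sum_jG_j$, where $G_j$ is bounded, vanishes outside $E_j'$, and satisfies $s_jG_j\ge0$ and $\int G_j=\mu_j$. We write $Z_j=\Gamma*G_j$ and $Z=\sum_j1_{E_j}Z_j$. Since $\|Z_j(t)\|_{L^1(\mathbb R^n)}\le|\mu_j|$, we have

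$$\|Z\|_1\le h^2\|g\|_1,\qquad Z(T,\cdot)=0. \tag{4.3}$$

**Lemma 4.1.** *There are numbers $\delta_h\to0$, independent of the choice of the $h$-concentration, such that $|Z_j|\le\delta_h$ outside $E_j$ and*

$$|y^{u,G}-y^{u,g}-Ze_N|\le\delta_h(1+|Z|)\qquad\text{on }(0,T]\times\Omega. \tag{4.4}$$

*Proof.* Fix $X=(t,x)$. If $X\notin E_j$, then either $t\le t_j$, in which case $Z_j$ and $S_uG_j$ vanish at $X$, or $d(X,E_j')\ge h/8$. In the latter case, $|Z_j(X)|\le Ch^{-n}|\mu_j|\le Ch^2$. Moreover, $d(X,\Xi')\le Cd(X,\Xi)$ for all $\Xi\in E_j'$ and $\Xi'\in Q_j$. By Lemma 2.1(ii),

$$|S_uG_j(X)|\le C\int_{Q_j}d(X,\Xi)^{-n}\,\mathrm d\Xi\qquad\text{whenever }X\notin E_j .$$

The same bound holds for $S_u(1_{Q_j}g)(X)$ for every cell and every $X$.

Let $\varrho>0$, and let $h$ be small compared with $\varrho$. We estimate

$$S_uG(X)-S_ug(X)-\sum_j1_{E_j}(X)\,S_uG_j(X) \tag{4.5}$$

cell by cell, with $G_j=0$ on the discarded cells. The cells meeting $\{d(X,\cdot)\le\varrho\}$ contribute at most $C\int_{\{d\le2\varrho\}}d^{-n}\le C\varrho^2$. On each other cell, $G_j-1_{Q_j}g$ has mean zero. Its contribution is thus at most $2\|g\|_{L^1(Q_j)}$ times the oscillation of $\mathcal K(X,\cdot)$ on $Q_j$. Letting $h\to0$ and then $\varrho\to0$, we see from Lemma 2.1(iii) that (4.5) tends to zero uniformly.

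Finally, (2.1) gives $|S_uG_j-Z_je_N|\le\theta|Z_j|+C_\theta|\mu_j|$ for every $\theta>0$. The sets $E_j$ are disjoint, so (4.4) follows. □

### 4.2. Sources with the sign of the state.

We call $g$ *compatible* if it is bounded, has compact support in $Q$, satisfies $g\,y^{u,g}_N\ge0$, and $y^{u,g}_N$ does not vanish on $\operatorname{supp}g$.

**Proposition 4.1.** *Every compatible source is realizable at $u$.*

*Proof.* Fix $\eta>0$, take $G_*$ from Proposition 3.1, and put $\beta=\sqrt{r/b}$. Define $\varepsilon_j>0$ and $G_j$ by

$$\beta\varepsilon_j^{n-2}\int G_*=|\mu_j|,\qquad G_j(t,x)=s_j\beta\varepsilon_j^{-4}G_*\Big(\frac{t-t_j}{\varepsilon_j^2},\frac{x-x_j}{\varepsilon_j}\Big).$$

Then $\varepsilon_j\le Ch^{(n+2)/(n-2)}=o(h)$, so $G=\sum_jG_j$ is an $h$-concentration for small $h$. Since $b\beta=r/\beta=\kappa$, scaling (3.2) gives

$$b\int Z_j^2\le(1+\eta)\kappa|\mu_j|,\qquad r\int(G_j/Z_j)^2\le(1+\eta)\kappa|\mu_j|. \tag{4.6}$$

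By compatibility and continuity, there is $c>0$ such that $s_jy_N^{u,g}\ge c$ on every retained cell when $h$ is small. Then (4.4) yields

$$s_jy_N^{u,G}\ge c/2+(1-\delta_h)|Z_j|\qquad\text{on }E_j .$$

Set $v=G/y_N^{u,G}$ on $\bigcup_jE_j$ and $v=0$ elsewhere. This function is bounded and nonnegative, and $y^{u+v}=y^{u,G}$. On $E_j$ it satisfies $v\le(1-\delta_h)^{-1}G_j/Z_j$.

Let $z=y^{u+v}-y^{u,g}$. From (4.4) and (4.6), the upper limits of $r\|v\|_2^2$ and $b\|z\|_2^2$ as $h\to0$ are at most $(1+\eta)\kappa\|g\|_1$. From (4.3) and (4.4), $\|z\|_1+\|z(T)\|_Y\to0$. The support of $v$ has measure at most $C\sum_j\varepsilon_j^{n+2}\le C\max_j\varepsilon_j^4\to0$, so $\|v\|_1\to0$. A diagonal choice with $\eta\to0$ proves (4.1). □

### 4.3. Transport of the sign.

A bounded multiplicative control cannot create a new positive region inside a negative one. Under (H1), we get around this by carrying both signs from an early time to the places where they are needed, along tubes of negligible mass.

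**Proposition 4.2.** *Under* (H1), *every bounded $g$ with compact support in $Q$ is approximated by compatible sources.*

*Proof.* **Step 1. Choice of curves.** Since $y^u\in C([0,T];Y)$, we can choose $\tau>0$ such that $g=0$ for $t\le2\tau$ and $y^u_N(\tau)$ takes both signs. By continuity, there are open balls $\omega_{\pm1}\Subset\Omega$ and constants $c_1,\tau_1>0$ with

$$\pm y_N^{u,g}\ge c_1\qquad\text{on }[\tau,\tau+\tau_1]\times\omega_{\pm1}. \tag{4.7}$$

Fix a small $h$. We claim that there are Lipschitz curves $\gamma_j:[\tau,t_j]\to\Omega$ with the following properties:

- $\gamma_j(\tau)\in\omega_{s_j}$ and $\gamma_j(t_j)=x_j$;
- the graph of $\gamma_j$ avoids $E_i$ for all $i\ne j$;
- the graphs are pairwise disjoint.

Let $\gamma_j$ rest, until time $t_j-h^2/2$, at a point of $\omega_{s_j}$ outside all the balls $\overline B(x_i,h/4)$. Then let it follow a polygonal path in $\Omega$ to $x_j$. No $E_i$ meets the time interval $[t_j-h^2/2,t_j)$, so the first two properties hold.

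These properties persist if $\gamma_j(t)$ is replaced by $\gamma_j(t)+(t_j-t)\xi$ with $\xi\in\mathbb R^n$ small. The new curve meets a given $\gamma_i$ at a time $t<t_j$ only if $\xi=(\gamma_i(t)-\gamma_j(t))/(t_j-t)$, and such $\xi$ form a null set. A meeting at time $t_j$ is excluded because the graph of $\gamma_i$ avoids $E_j$. Perturbing the finitely many curves in turn proves the claim. We set $\gamma_j(t)=x_j$ for $t>t_j$.

**Step 2. Definition of the source.** Let $K=2(\|y^{u,g}\|_\infty+1)/c_0$. For small $\sigma\in(0,h/8)$, put $\rho_j(t)=\max\{\sigma,\sqrt{(t-t_j)^+}\}$ and

$$H_j(t,x)=s_jK\rho_j(t)^{-2}\quad\text{if }\ \tau\le t\le t_j+\ell_j^2\ \text{ and }\ |x-\gamma_j(t)|\le\rho_j(t),$$

with $H_j=0$ otherwise. Split $H_j=\Theta_j+G_j$ into the parts where $t<t_j$ and $t\ge t_j$, and choose $\ell_j$ so that $\int G_j=\mu_j$. Since $\int|G_j|\ge cK\ell_j^n$, we have $\ell_j\le Ch^{1+2/n}\le h/8$. Hence $G=\sum_jG_j$ is an $h$-concentration. Set $H=\sum_jH_j$.

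Below, $o(1)$ refers to $\sigma\to0$ with $h$ fixed. Because $n\ge3$,

$$\|\Theta_j\|_1\le CK\sigma^{n-2}=o(1).$$

**Step 3. Approximation.** The time slice $H_j(s,\cdot)$ contributes at most

$$K\rho_j(s)^{-2}\min\{1,C\rho_j(s)^n(t-s)^{-n/2}\}$$

to $\Gamma*|H_j|(t,x)$. By scaling, the integral over the times with $\rho_j(s)=\sigma$ is at most $K\int_0^\infty\min\{1,Cs^{-n/2}\}\,\mathrm ds$. The integral over the remaining times is at most $K\int_0^1s^{-1}\min\{1,C(s/(1-s))^{n/2}\}\,\mathrm ds$. Both are finite, so $\Gamma*|H_j|\le CK$ with $C=C(n)$.

Together with (4.3), this gives $\|Z\|_2^2\le CKh^2\|g\|_1$. By Lemma 2.1, $S_u\Theta_j$ stays bounded as $\sigma\to0$, and it tends to zero in $L^1(Q)$ and, at time $T$, in $L^1(\Omega)$. Using (4.4), we obtain

$$\|S_u(H-g)\|_2+\|S_u(H-g)(T)\|_Y\le C(\delta_h+h)+o(1),\qquad\|H\|_1\le\|g\|_1+o(1). \tag{4.8}$$

**Step 4. Compatibility.** Let $i\ne j$. For small $\sigma$, the support of $H_j$ stays at a fixed positive distance from $E_i$ and from the support of $\Theta_i$. Hence $S_u\Theta_i=o(1)$ uniformly on $\operatorname{supp}H_j$. By (2.1), $s_j(S_u\Theta_j)_N\ge\frac12\Gamma*|\Theta_j|-o(1)$. Combining this with Lemma 4.1, we find, for $\delta_h\le1/2$,

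$$s_jy_N^{u,H}\ge s_jy_N^{u,g}+\tfrac12\Gamma*|H_j|-2\delta_h-o(1)\qquad\text{on }\operatorname{supp}H_j. \tag{4.9}$$

Let $(t,x)\in\operatorname{supp}H_j$. If $t\le\tau+\sigma^2$ and $\sigma$ is small, then (4.7) shows that the right-hand side of (4.9) is at least $c_1-2\delta_h-o(1)$.

If $t>\tau+\sigma^2$, put $\rho=\rho_j(t)$. For $s\in[t-\rho^2/2,t]$, we have

$$s\ge\tau,\qquad\rho/2\le\rho_j(s)\le\rho,\qquad|\gamma_j(s)-\gamma_j(t)|\le\rho .$$

For the last inequality, note that the curve is at rest on this interval if $\rho>\sigma$, and moves by at most $\operatorname{Lip}(\gamma_j)\sigma^2\le\sigma$ otherwise. Lemma 3.1 gives $\Gamma*|H_j|(t,x)\ge c_0K$. By the choice of $K$, the right-hand side of (4.9) is at least $1-2\delta_h-o(1)$.

Thus $H$ is compatible if first $h$ and then $\sigma$ are small enough. In view of (4.8), the proof is complete. □

*Proof of Theorem 4.1.* By density, we may assume that $g$ is bounded and compactly supported in $Q$. Under (H1), combine Propositions 4.1 and 4.2. Under (H2), such a $g\ge0$ is itself compatible, because $y_N^{u,g}>0$. □

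## 5. Convex Relaxation and Duality

We now identify the value of (P). Let $\widehat\jmath$ be the infimum of $\widehat J$ over $U_{\rm ad}\times L^2(Q)$. This is a convex problem in the variables $u$ and $w=uy_N+g$. Indeed, the state $y=y^{0,w}$ is affine in $w$, and

$$\frac b2y_N^2+\frac r2u^2+\kappa|w-uy_N|=\max_\pm\Big\{\frac12\big(\sqrt b\,y_N\mp\sqrt r\,u\big)^2\pm\kappa w\Big\} \tag{5.1}$$

is jointly convex in $(y_N,u,w)$.

Let $\mathcal D$ be the set of all $\phi\in W(0,T)$ such that $|\phi_N|\le\kappa$ and $L^*\phi:=-\dot\phi-\Delta\phi-R^\top\phi$ belongs to $L^2(Q)^N$, in the weak Neumann sense. On $\mathcal D$, the Lagrange dual function of (P) is

$$\begin{aligned}D(\phi)=\langle\phi(0),y_0\rangle+\int_Qf\cdot\phi+\inf_{y,\zeta,u}\Big\{&\frac a2\|\zeta-y_T\|_Y^2-\langle\phi(T),\zeta\rangle\\&+\int_Q\Big(\frac b2|y-y_d|^2-y\cdot L^*\phi+\phi_Nuy_N+\frac r2u^2\Big)\Big\},\end{aligned} \tag{5.2}$$

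where $(y,\zeta,u)$ ranges over $L^2(Q)^N\times Y\times U_{\rm ad}$. As an infimum of affine functions, $D$ is concave. For $m=-\infty$, put $\pi=by_d+L^*\phi$. Pointwise minimization then gives

$$\begin{aligned}D(\phi)={}&\langle\phi(0),y_0\rangle-\langle\phi(T),y_T\rangle-\frac{\|\phi(T)\|_Y^2}{2a}\\&+\int_Q\Big(f\cdot\phi+\frac b2|y_d|^2-\sum_{i<N}\frac{\pi_i^2}{2b}-\frac{r\,\pi_N^2}{2(\kappa^2-\phi_N^2)}\Big),\end{aligned} \tag{5.3}$$

with the conventions $0/0=0$ and $c/0=+\infty$ for $c>0$.

**Lemma 5.1.** *In every dimension, $\widehat\jmath=\max_{\mathcal D}D$.*

*Proof.* For $y=y^{0,w}$, integration by parts gives

$$\langle\phi(T),y(T)\rangle+\int_Qy\cdot L^*\phi=\langle\phi(0),y_0\rangle+\int_Q(f\cdot\phi+\phi_Nw). \tag{5.4}$$

Inserting $y=y^{u,g}$ and $\zeta=y(T)$ in (5.2), we obtain $D(\phi)\le\mathcal J(y,u)-\int_Q\phi_Ng\le\widehat J(u,g)$.

For the converse, define on $L^2(Q)^N\times Y\times L^2(Q)$ the function

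$$\mathcal F(y,\zeta,w)=\inf_{u\in U_{\rm ad}}\Big\{\frac a2\|\zeta-y_T\|_Y^2+\frac b2\|y-y_d\|_2^2+\frac r2\|u\|_2^2+\kappa\|w-uy_N\|_1\Big\}.$$

By (5.1), $\mathcal F$ is convex. It is bounded on bounded sets, hence continuous. Its infimum over the affine subspace $\mathcal A=\{(y^{0,w},y^{0,w}(T),w):w\in L^2(Q)\}$ is $\widehat\jmath$. The Hahn–Banach theorem provides a continuous affine function

$$\ell(y,\zeta,w)=c+\int_Qq\cdot y+\langle q_T,\zeta\rangle-\int_Q\psi w$$

such that $\ell\le\mathcal F$ everywhere and $\ell\ge\widehat\jmath$ on $\mathcal A$.

Let $\phi$ solve $L^*\phi=q$, $\phi(T)=q_T$. By (5.4), the lower bound on $\mathcal A$ forces

$$\psi=\phi_N\qquad\text{and}\qquad c+\langle\phi(0),y_0\rangle+\int_Qf\cdot\phi\ge\widehat\jmath .$$

Since $\mathcal F(0,0,w)\le C+\kappa\|w\|_1$, we have $|\psi|\le\kappa$, so $\phi\in\mathcal D$. Evaluating $\ell\le\mathcal F$ at $w=uy_N$ shows that the infimum in (5.2) is at least $c$. Hence $D(\phi)\ge\widehat\jmath$. □

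**Theorem 5.1** (Strong duality)**.** *Let $n\ge3$, and assume* (H1) *or* (H3). *Then*

$$\inf_{u\in U_{\rm ad}}J(u)=\widehat\jmath=\max_{\phi\in\mathcal D}D(\phi).$$

*If $n\ge3$ and only* (H2) *is assumed, then $\inf_{U_{\rm ad}}J=\inf\{\widehat J(u,g):u\in U_{\rm ad},\ 0\le g\in L^2(Q)\}$.*

*Proof.* We have $J(u)=\widehat J(u,0)$. The controls $u+v_k$ in (4.2) are admissible because $v_k\ge0$. Theorem 4.1 and Lemma 5.1 therefore prove the assertions under (H1) and (H2).

Under (H3), it remains to show that negative sources bring no gain. Let $g$ be bounded, $y=y^{u,g}$ and $q=u+\kappa y/r\in L^\infty(Q)$. Then $y$ solves the logistic equation

$$\dot y-\Delta y=(R+q-\kappa y/r)\,y+f+g,\qquad y(0)=y_0. \tag{5.5}$$

We use the two identities

$$\frac b2y^2+\frac r2u^2+\kappa|g|=\frac r2q^2+2\kappa g^+-\kappa(uy+g),\qquad\int_Q(uy+g)=\int_\Omega(y(T)-y_0)-\int_Q(Ry+f).$$

They give, with a constant $c$ depending only on the data,

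$$\widehat J(u,g)=c+\frac r2\|q\|_2^2+2\kappa\int_Qg^+-\kappa\int_\Omega y(T)-\int_Q(by_d-\kappa R)\,y. \tag{5.6}$$

Let $\tilde y$ be the bounded nonnegative solution of (5.5) with the same $q$ and with $g^+$ in place of $g$. By comparison, $\tilde y\ge y$. For $\tilde u=q-\kappa\tilde y/r$, we have $\tilde y=y^{\tilde u,g^+}$, and (5.6) yields $\widehat J(\tilde u,g^+)\le\widehat J(u,g)$. Bounded sources are dense in $L^2(Q)$, so the proof is complete. □

The next consequence concerns box constraints. For large $M$, let $U_M=\{u\in U_{\rm ad}:|u|\le M\}$. The direct method gives a global minimizer $u_M$ of $J$ on $U_M$.

**Corollary 5.1.** *Let $n\ge3$, and assume* (H1) *or* (H3). *Then $J(u_M)$ decreases to $\max_{\mathcal D}D$ as $M\to\infty$. Suppose also that $m=-\infty$, and let $\phi$ maximize $D$. Then, for every $\varepsilon>0$,*

$$y_N^{u_M}\to\frac{r\,\pi_N}{\kappa^2-\phi_N^2},\qquad u_M\to-\frac{\phi_N\pi_N}{\kappa^2-\phi_N^2}\qquad\text{in }L^2(\{|\phi_N|\le\kappa-\varepsilon\}).$$

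*Proof.* The first assertion holds because $U_{\rm ad}=\bigcup_MU_M$. By (5.4), $J(u)$ equals the expression in (5.2) evaluated at $(y^u,y^u(T),u)$. Completing squares and using (5.3), we find

$$J(u)-D(\phi)\ge\frac r2\int_Q\Big(u+\frac{\phi_Ny^u_N}{r}\Big)^2+\int_{\{|\phi_N|<\kappa\}}\frac{\kappa^2-\phi_N^2}{2r}\Big(y_N^u-\frac{r\,\pi_N}{\kappa^2-\phi_N^2}\Big)^2 .$$

For $u=u_M$, the left-hand side tends to zero. □

## 6. Optimality Conditions

We first derive a necessary condition from concentrating variations. We then use it to characterize global optimality and, for cooperative systems, local quadratic growth.

**Lemma 6.1.** *Let $n\ge3$, $\rho>0$ and $0\le\delta\le r/2$. Suppose that $\bar u\in U_{\rm ad}$ satisfies*

$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|_2^2\qquad\text{for all }u\in U_{\rm ad}\text{ with }\|u-\bar u\|_2\le\rho. \tag{6.1}$$

*Then $|\phi_N|\le(1-\delta/r)\kappa$ under* (H1), *and $\phi_N\ge-(1-\delta/r)\kappa$ under* (H2).

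*Proof.* Let $g\in L^2(Q)$, with $g\ge0$ in case (H2), and let $v_k$ realize $\lambda g$ at $\bar u$. For small $\lambda>0$, (4.1) gives $\|v_k\|_2\le\rho$ for large $k$. Using (6.1), (4.1) and (2.4), we obtain

$$\begin{aligned}0&\le\limsup_k\big(J(\bar u+v_k)-\delta\|v_k\|_2^2\big)-J(\bar u)\\&\le\mathcal J(y^{\bar u,\lambda g},\bar u)-J(\bar u)+(1-\delta/r)\kappa\lambda\|g\|_1\\&=\lambda\Big(\int_Q\phi_Ng+(1-\delta/r)\kappa\|g\|_1\Big)+O(\lambda^2).\end{aligned}$$

Divide by $\lambda$ and let $\lambda\to0$. Since $g$ is arbitrary, the pointwise bounds follow. □

### 6.1. Necessary and sufficient conditions for global optimality.

**Theorem 6.1.** *Let $n\ge3$, and assume* (H1) *or* (H3). *For $\bar u\in U_{\rm ad}$, with state $\bar y$ and adjoint state $\phi$, the following are equivalent.*

*(i) $\bar u$ is a local minimizer of* (P) *in $L^2(Q)$.*

*(ii) $\bar u=\max\{m,-\phi_N\bar y_N/r\}$ and $|\phi_N|\le\sqrt{br}$ a.e. in $Q$.*

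*(iii) $\bar u$ is the unique global minimizer of* (P).

*Proof.* Proposition 2.1 shows that (ii) implies (iii), and (iii) clearly implies (i). Assume (i). Then $\bar u$ is stationary, and under (H1) Lemma 6.1 with $\delta=0$ gives (ii).

Under (H3), the lemma gives $\phi\ge-\kappa$. For the upper bound, insert $\bar u=-\phi\bar y/r$ in (2.3). The function $\psi=\kappa-\phi$ then satisfies

$$-\dot\psi-\Delta\psi=\Big(R-\frac{\bar y(\kappa+\phi)}r\Big)\psi+by_d-\kappa R,\qquad\psi(T)=\kappa .$$

The potential is bounded and the source is nonnegative. Hence $\psi\ge0$. □

Under (H1), the absence of non-global local minimizers has a quantitative form that does not require a minimizer to exist.

**Proposition 6.1.** *Let $n\ge3$ and assume* (H1). *For every $u\in U_{\rm ad}$ and $\theta\in(0,1)$,*

$$\inf\big\{J(\tilde u):\tilde u\in U_{\rm ad},\ r\|\tilde u-u\|_2^2\le8\theta J(u)\big\}\le(1-\theta)J(u)+\theta\inf_{U_{\rm ad}}J .$$

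*Proof.* We may assume $J(u)>0$. Let $u'=u+v\in U_{\rm ad}$ satisfy $J(u')\le J(u)$. Put $z=y^{u'}-y^u$ and $\mathcal E=\frac b2\|z\|_2^2+\frac r2\|v\|_2^2$, so that $\mathcal E\le4J(u)$.

With $g=\theta(1-\theta)vz_N$, we have $y^u+\theta z=y^{u+\theta v,g}$ and $\kappa\|g\|_1\le\theta(1-\theta)\mathcal E$. Since $\mathcal J$ is quadratic,

$$\mathcal J(y^u+\theta z,u+\theta v)\le(1-\theta)J(u)+\theta J(u')-\theta(1-\theta)\mathcal E .$$

Hence $\widehat J(u+\theta v,g)\le(1-\theta)J(u)+\theta J(u')$. If $v_k$ realizes $g$ at $u+\theta v$, then

$$\limsup_k r\|\theta v+v_k\|_2^2\le2\theta^2\mathcal E+\theta(1-\theta)\mathcal E<8\theta J(u).$$

Apply (4.2) and take the infimum over $u'$. □

### 6.2. Second-order conditions for cooperative systems.

At a stationary control, the critical cone is

$$C_{\bar u}=\{v\in L^2(Q):v\ge0\text{ on }\{\bar u=m\},\ J'(\bar u)v=0\}.$$

**Theorem 6.2.** *Let $n\ge3$ and assume* (H2). *A control $\bar u\in U_{\rm ad}$ satisfies* (6.1) *for some $\delta,\rho>0$ if and only if it is stationary and*

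$$\operatorname*{ess\,inf}_Q\phi_N>-\kappa,\qquad J''(\bar u)(v,v)>0\quad\text{for all }v\in C_{\bar u}\setminus\{0\}.$$

*Proof.* **Step 1. Necessity.** Stationarity is clear, and the adjoint bound follows from Lemma 6.1 after decreasing $\delta$. Let $v\in C_{\bar u}$, so that $(r\bar u+\phi_N\bar y_N)v=0$ a.e. Truncate $v$ at $\pm l$, and set it to zero on $\{m<\bar u<m+1/l\}$. The resulting $v^l$ is a feasible direction with $J'(\bar u)v^l=0$. Thus (6.1) gives $J''(\bar u)(v^l,v^l)\ge2\delta\|v^l\|_2^2$, and we let $l\to\infty$.

**Step 2. A contradicting sequence.** Suppose that the conditions hold but quadratic growth fails. Then there are $u_k=\bar u+v_k\in U_{\rm ad}$ with

$$0<\rho_k=\|v_k\|_2\to0,\qquad J(u_k)-J(\bar u)\le\rho_k^2/k .$$

Put $z_k=y^{u_k}-\bar y$ and $w_k=z_{k,N}$. Since $\phi$ is bounded, (2.4) and Young's inequality give

$$J'(\bar u)v_k+a\|z_k(T)\|_Y^2+\|z_k\|_2^2\le C\rho_k^2 .$$

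Along a subsequence, therefore, $v_k/\rho_k\rightharpoonup v\in C_{\bar u}$.

Write $z_k=z_{v_k}+\xi_k$, where $\xi_k=S_{\bar u}(v_kw_k)$, and fix $q\in(1,1+2/n)$. Lemma 2.1(i) gives $\|\xi_k\|_q+\|\xi_k(T)\|_{L^1(\Omega)}\le C\rho_k^2$. Hence $z_k/\rho_k\rightharpoonup z_v$ in $L^2(Q)^N$ and $\sqrt a\,z_k(T)/\rho_k\rightharpoonup\sqrt a\,z_v(T)$ in $Y$.

By compactness, $z_{v_k}/\rho_k\to z_v$ strongly in $L^2$. If $\chi$ is bounded and Lipschitz, then

$$\|\chi(w_k)-\chi(z_{v_k,N})\|_2^2\le C\|\xi_k\|_q^q=o(\rho_k^2).$$

If, in addition, $\chi(0)=0$ and $\chi$ is differentiable at zero, it follows that

$$\chi(w_k)/\rho_k\to\chi'(0)\,z_{v,N}\qquad\text{in }L^2(Q). \tag{6.2}$$

**Step 3. Concentration can only create mass.** Choose $\kappa'\in(0,\kappa)$ such that $\psi=\phi_N+\kappa'\ge0$. We claim that

$$\liminf_k\rho_k^{-2}\int_Q\psi v_kw_k\ge\int_Q\psi vz_{v,N}. \tag{6.3}$$

Let $\beta$ be smooth and nondecreasing, with $\beta=0$ on $(-\infty,1]$ and $\beta=1$ on $[2,\infty)$. By (H2), $w_k\ge-\|\bar y\|_\infty$. Hence (6.2) gives

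$$(1-\beta(w_k))w_k/\rho_k\to z_{v,N},\qquad\beta(w_k)/\rho_k\to0\qquad\text{in }L^2(Q). \tag{6.4}$$

The function $w_k$ solves $\dot w_k-\Delta w_k=v_kw_k+F_k$ with $w_k(0)=0$, where $F_k=v_k\bar y_N+(R_{\bar u}z_k)_N$ satisfies $\|F_k\|_2\le C\rho_k$. In particular, $\dot w_k\in L^2(Q)$. By (2.3), $\varpi=-\dot\psi-\Delta\psi$ is bounded. Let $B(s)=\int_0^s\beta$, so that $0\le B(s)\le|s|\beta(s)$. Testing with $\psi\beta(w_k)$, we obtain

$$\int_Q\psi\beta(w_k)(v_kw_k+F_k)=\int_\Omega\psi(T)B(w_k(T))+\int_Q\psi\beta'(w_k)|\nabla w_k|^2+\int_Q\varpi B(w_k).$$

The first two terms on the right are nonnegative. Consequently,

$$\int_Q\psi\beta(w_k)v_kw_k\ge-C\big(\|F_k\|_2+\|w_k\|_2\big)\|\beta(w_k)\|_2=-o(\rho_k^2).$$

Together with the first limit in (6.4), this proves (6.3).

**Step 4. Conclusion.** The quadratic form

$$\mathcal Q(z,v)=a\|z(T)\|_Y^2+\int_Q\big(b|z|^2-2\kappa'vz_N+rv^2\big)$$

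satisfies $\mathcal Q(z,v)\ge(r-\kappa'^2/b)\|v\|_2^2$. Being nonnegative, it is lower semicontinuous under the weak convergences of Step 2. By (2.4),

$$\frac2k\ge\mathcal Q\Big(\frac{z_k}{\rho_k},\frac{v_k}{\rho_k}\Big)+\frac2{\rho_k^2}\int_Q\psi v_kw_k .$$

Passing to the limit with (6.3) gives $J''(\bar u)(v,v)\le0$, so $v=0$. The same inequality then gives $0\ge r-\kappa'^2/b>0$, a contradiction. □

## 7. Application to Population Models

### 7.1. A coupled system.

The model of [7, Section 6] is

$$\dot y_1-\Delta y_1=y_2,\qquad\dot y_2-\Delta y_2=y_1+uy_2,$$

with $a=0$ and $b=1$. Take $n=3$ and bounded data, and remove the upper control bound.

If $y_{0,2}$ changes sign, a control is locally optimal exactly when it is globally optimal. This happens exactly when it is stationary and $|\phi_2|\le\sqrt r$.

For nonnegative populations with $y_{0,2}\not\equiv0$, Theorem 6.2 applies. A stationary control with positive Hessian on the critical cone has local quadratic growth if and only if $\operatorname{ess\,inf}\phi_2>-\sqrt r$. If $\operatorname{ess\,inf}\phi_2<-\sqrt r$, every $L^2$-ball around it contains a better bounded control. The radius of optimality in [7, Theorem 6.4] then tends to zero as the upper bound tends to infinity.

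### 7.2. A single population.

Let $N=1$, $R=0$, $f=0$, $a=0$ and $m=-\infty$, and let $y_0$ and $y_d$ be positive constants. Then (H3) holds. In this case the adjoint bound has a simple meaning: a spatially uniform strategy is optimal on all horizons precisely when the target is at most twice the initial population.

**Proposition 7.1.** *Let $\bar u$ minimize $J$ among the controls that depend only on time. If $y_d\le2y_0$, then $\bar u$ is the unique global minimizer of* (P) *for all $b,r,T>0$. If $y_d>2y_0$ and $n\ge3$, then $\bar u$ is not a local minimizer when $T$ is large.*

*Proof.* With $w=\log y$, the restricted problem is to minimize $\int_0^T\big(b(e^w-y_d)^2+r\dot w^2\big)\,\mathrm dt$ with $w(0)=\log y_0$. Minimizers exist and are smooth. By truncation, $\bar y$ stays between $y_0$ and $y_d$.

The Euler equation reads $r\dot{\bar u}=b(\bar y-y_d)\bar y$, with $\bar u(T)=0$. It shows that $\phi=-r\bar u/\bar y$ solves (2.3), so $\bar u$ is stationary for (P). It also shows that $E=r\bar u^2-b(\bar y-y_d)^2$ is a nonpositive constant. Hence $|\phi|\le\kappa|1-y_d/\bar y|$. If $y_d\le2y_0$, this gives $|\phi|\le\kappa$, and Proposition 2.1 applies.

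As $T\to\infty$, the optimal cost stays bounded, so $\min_t|\bar y-y_d|\to0$ and $E\to0$. Thus $|\phi(0)|\to\kappa|1-y_d/y_0|$. This limit exceeds $\kappa$ if $y_d>2y_0$, and Theorem 6.1 applies. □

The last result shows that the restriction on the dimension is sharp.

**Proposition 7.2.** *In the setting of this subsection, let $b=r=T=|\Omega|=1$, $y_0=\varepsilon$ and $y_d=\Lambda\ge3$. There is $c=c(\Omega)>0$ such that the following assertions hold for $0<\varepsilon\le c/\Lambda$.*

*(i) In every dimension, there is a stationary control $\bar u$ with $J''(\bar u)(v,v)\ge\frac12\|v\|_2^2$ for all $v\in L^2(Q)$.*

*(ii) If $n\ge3$, then* (P) *has no local minimizer.*

*(iii) If $n\le2$, then $\bar u$ is a strict local minimizer. It is not a global minimizer if $\varepsilon=c/\Lambda$ and $\Lambda$ is large. If $\Lambda=3$ and $\varepsilon$ is small, then $\inf J-\max D\ge1$.*

*Proof.* (i) Let $\bar u$ minimize $J$ subject to $|u|\le1$. For small $c$, we have $0<\bar y\le e\varepsilon\le1$ and $|\phi|\le e\Lambda$. Hence $|\phi\bar y|\le e^2c<1$, the bounds are inactive, and $\bar u=-\phi\bar y$. Since $\|z_v\|_2\le C\varepsilon\|v\|_2$, we obtain $J''(\bar u)(v,v)\ge(1-Cc)\|v\|_2^2$.

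(ii) By Theorem 6.1, a local minimizer would satisfy $u=-\phi y$ and $|\phi|\le1$. Then $\dot y-\Delta y\le y^2$, so $0<y\le\varepsilon/(1-\varepsilon)\le1$. Integrating (2.3) over $Q$ gives

$$\int_\Omega\phi(0)=\int_Q\big(y(1-\phi^2)-\Lambda\big)\le1-\Lambda\le-2,$$

which contradicts $|\phi|\le1$.

(iii) For $n\le2$, the inequality $\|z\|_{L^4(\Omega)}^2\le C\|z\|_{L^2(\Omega)}\|z\|_{H^1(\Omega)}$ and the energy estimate give

$$\|y^u\|_2\le C\varepsilon\,e^{C\|u\|_2^2},\qquad\|S_ug\|_2\le Ce^{C\|u\|_2^2}\|g\|_2. \tag{7.1}$$

Let $u=\bar u+v$ with $\|v\|_2\le1$. Then $z=y^u-\bar y=S_u(v\bar y)$ satisfies $\|z\|_2\le C\varepsilon\|v\|_2$. By (2.4), $J(u)-J(\bar u)\ge(\frac12-Cc)\|v\|_2^2$, which proves strict local optimality for small $c$.

Next, let $\varepsilon=c/\Lambda$ with $\Lambda$ large. We have $J(\bar u)\ge\frac12(\Lambda-1)^2$. The control equal to $\Lambda$ until time $\Lambda^{-1}\log(\Lambda/\varepsilon)$, and zero afterwards, reaches the target and costs at most $\Lambda\log(\Lambda^2/c)$. Hence $\bar u$ is not a global minimizer.

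Finally, let $\Lambda=3$. Controls with $J(u)\le J(0)$ satisfy $\|u\|_2\le3$, so (7.1) gives $\inf J\ge\frac92-C\varepsilon$. On the other hand, taking $u=0$ and $g=(2-\varepsilon)\tau^{-1}1_{\{t<\tau\}}$, and letting $\tau\to0$, shows that $\widehat\jmath\le\frac52$. Lemma 5.1 completes the proof. □

## 8. Conclusion

In dimension $n\ge3$, a distributed bilinear control without an upper bound can imitate additive sources at the price $\sqrt{br}$ per unit mass. Sources of either sign are available under (H1), and nonnegative ones under (H2). Under (H1) or (H3), this makes the Lagrange dual exact and reduces both local and global optimality to stationarity and one pointwise inequality. For general cooperative systems, we obtained a one-sided relaxation and a characterization of local quadratic growth. Whether every local minimizer is global for those systems is not settled here.

Two further questions arise. One is the rate at which the box-constrained values approach the dual value, which would turn Corollary 5.1 into an error estimate for finite bounds. The other is whether a similar convexification occurs when the control acts on the drift, as in Fokker–Planck equations.

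## References

[1] A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for semilinear optimal control problems, Comput. Optim. Appl. 65 (2016), 261–288.

[2] G. Angeris, J. Vučković, S. Boyd, Computational bounds for photonic design, ACS Photonics 6 (2019), 1232–1239.

[3] E. Casas, F. Tröltzsch, Second order analysis for optimal control problems: Improving results expected from abstract theory, SIAM J. Optim. 22 (2012), 261–279.

[4] E. Casas, D. Wachsmuth, A note on existence of solutions to control problems of semilinear partial differential equations, SIAM J. Control Optim. 61 (2023), 1095–1112.

[5] D. Cioranescu, F. Murat, A strange term coming from nowhere, in: Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997, 45–93.

[6] E.B. Davies, Heat Kernels and Spectral Theory, Cambridge University Press, 1989.

[7] R. El Mezegueldy, Necessary and sufficient optimality conditions for a class of bilinear systems in infinite-dimensional spaces, Appl. Set-Valued Anal. Optim. 8 (2026), 393–419.

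[8] R. El Mezegueldy, Z. Dardour, Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness, arXiv:2611.23098, 2026.

[9] R. El Mezegueldy, Y. Ouakrim, M. Ouzahra, Bilinear optimal control of a reaction-diffusion equation: overcoming boundedness constraints on controls, Iran. J. Numer. Anal. Optim. 15 (2025), 570–599.

[10] L.A. Fernández, A.Y. Khapalov, Controllability properties for the one-dimensional heat equation under multiplicative or nonnegative additive controls with local mobile support, ESAIM Control Optim. Calc. Var. 18 (2012), 1207–1224.

[11] A. Haraux, F.B. Weissler, Non-uniqueness for a semilinear initial value problem, Indiana Univ. Math. J. 31 (1982), 167–189.

[12] O. Kavian, Remarks on the large time behaviour of a nonlinear diffusion equation, Ann. Inst. H. Poincaré Anal. Non Linéaire 4 (1987), 423–452.

[13] O.A. Ladyzhenskaya, V.A. Solonnikov, N.N. Ural'tseva, Linear and Quasilinear Equations of Parabolic Type, American Mathematical Society, 1968.

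[14] S. Leyffer, P. Manns, McCormick envelopes in mixed-integer PDE-constrained optimization, arXiv:2406.07891, 2024.

[15] L.A. Peletier, D. Terman, F.B. Weissler, On the equation $\Delta u+\frac12x\cdot\nabla u+f(u)=0$, Arch. Rational Mech. Anal. 94 (1986), 83–99.

[16] D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, J. Eur. Math. Soc. 25 (2023), 2127–2162.

[17] M. Pokotylo, P. Manns, McCormick relaxations for PDE-constrained optimization on multi-dimensional domains, arXiv:2609.08614, 2026.
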